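# On the stability of the λ-medial axis: a short proof by a variance argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cuevas, Llop and Pateiro-López proved that the λ-medial axis $M_\lambda(C)$ of a regular compact planar set $C$ is stable under Hausdorff perturbations of the set and its boundary. They assume that $\lambda'\mapsto M_{\lambda'}(C)$ is continuous at $\lambda$ and that the points with exactly two projections are dense in $M_\lambda(C)$. We give a short, self-contained proof, which minimizes a second moment minus a multiple of the variance over distributions on the boundary. It needs neither their case analysis nor the gradient flow behind the earlier stability theorem of Chazal and Lieutier. It applies to non-empty compact sets in any dimension under the continuity assumption alone, and that assumption is necessary.

*AMS subject classifications:* 62G20, 49J53, 68U05.

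*Keywords:* Medial axis; Hausdorff distance; Smallest enclosing ball; Set estimation.

## 1. Introduction

*The problem and the plan of this note.*

The medial axis of a set, introduced by Blum [2], consists of its points with more than one nearest boundary point. A tiny bump on the boundary can add a long branch to it. For this reason Chazal and Lieutier [4] proposed to keep only the points whose nearest boundary points fit in no ball of radius less than $\lambda$. These points form the λ-medial axis.

The main theorem of Cuevas, Llop and Pateiro-López [5, Th. 1] gives conditions under which the λ-medial axes of a sequence of planar sets converge. It is the basis of their consistent estimators of the λ-medial axis. Our purpose is to prove this theorem in a simpler way. Section 2.1 contains an inequality about a single set, Section 2.2 deduces the theorem, and Section 2.3 gives the application to estimation.

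*Earlier work.*

The proof in [5] treats the two inclusions in the Hausdorff distance separately. One comes from the intermediate value theorem, applied near a point with exactly two projections; this is the origin of the density assumption. The other comes from repeated extraction of subsequences and a case analysis of circular arcs, which is specific to the plane.

The closest other work is that of Chazal and Lieutier [4, Ths. 3 and 5], summarized in [10, Sec. 5]. For bounded open subsets of $\mathbb R^d$ with close complements, they show that the λ-medial axis of one lies near the λ′-medial axis of the other, with $\lambda'$ slightly below $\lambda$. They deduce convergence at continuity values of $\lambda$. Thus stability in all dimensions without a density assumption is essentially their result, and we borrow their scheme of deducing it from an inclusion between two nearby levels. Their argument relies on Lieutier's flow [9], which integrates the discontinuous generalized gradient of the distance function. The same flow underlies the critical point stability theorem of Chazal, Cohen-Steiner and Lieutier [3] and the stability results of Lieutier and Wintraecken [10].

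Related results concern other objects. Białożyt, Denkowska and Denkowski [1] prove inner semicontinuity of the unpruned medial axis. Zhang, Crooks and Orlando [14] regularize the squared distance function to obtain a Hausdorff-stable real-valued "medial axis map".

Our contribution is the proof. A single finite-dimensional minimization replaces the construction of the flow and the estimates along its trajectories, and it gives both inclusions. Beyond elementary facts, we use only that the convex hull of a compact subset of a Euclidean space is compact [13, Th. 17.2]. Two ingredients are classical. One is the bound of a variance by the squared radius of an enclosing ball; see Lim and McCann [11]. The other is to perturb an optimal distribution by a point mass, as in optimal design [8].

*Definitions and notation.*

We write $B(c,r)$ for a closed Euclidean ball and $B(S,\epsilon)=\{x: d(x,S)\le\epsilon\}$, with $B(\emptyset,\epsilon)=\emptyset$. The Hausdorff distance between bounded sets is
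$$
d_H(S,T)=\inf\{\epsilon>0:\ S\subset B(T,\epsilon),\ T\subset B(S,\epsilon)\}.
$$
It is infinite if exactly one of the sets is empty.

Let $C\subset\mathbb R^d$ be compact and non-empty. For $x\in\mathbb R^d$, put
$$
\Gamma_C(x)=\{z\in\partial C:\ \|z-x\|=d(x,\partial C)\},
$$
$$
\rho_C(x)=\inf\{r:\ \Gamma_C(x)\subset B(c,r)\text{ for some }c\in\mathbb R^d\}.
$$
Taking $c=x$ shows that $\rho_C(x)\le d(x,\partial C)$. For $\lambda>0$, the *λ-medial axis* of $C$ is
$$
M_\lambda(C)=\{x\in C:\ \rho_C(x)\ge\lambda\}.
$$
This agrees with definition (1) of [5]. The set $C$ is *regular* if it is the closure of its interior.

All random vectors in Section 2.1 take finitely many values, so expectations are just convex combinations. We write $\operatorname{Var}Z=E\|Z-EZ\|^2$. For every $c\in\mathbb R^d$,
$$
\operatorname{Var}Z=E\|Z-c\|^2-\|EZ-c\|^2. \tag{1}
$$
In particular, $\operatorname{Var}Z\le r^2$ whenever $Z$ lies almost surely in a ball of radius $r$.

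## 2. Stability of the λ-medial axis: Proof and application

When a set is perturbed, the nearest boundary points of $x$ turn into *almost* nearest ones. So we must show that, if the almost nearest points of $x$ are widely spread, then the exactly nearest points of some $y$ close to $x$ are widely spread too.

### 2.1. An auxiliary inequality

**Lemma 1.** *Let $D\subset\mathbb R^d$ be compact and non-empty, $x\in\mathbb R^d$, $R=d(x,\partial D)$ and $0<t<1/2$. There exist $y,m\in\mathbb R^d$ such that $\|y-x\|\le 2tR$ and*
$$
\|w-m\|^2\le\rho_D(y)^2+\frac{\|w-x\|^2-R^2}{t}\qquad\text{for all }w\in\partial D. \tag{2}
$$

**Proof.** Take $x$ as the origin. Among the random vectors with finitely many values, all in $\partial D$, choose $Z$ minimizing
$$
J(Z)=E\|Z\|^2-t\operatorname{Var}Z=(1-t)E\|Z\|^2+t\|EZ\|^2 .
$$
A minimizer exists because $J$ is a continuous function of $(EZ,E\|Z\|^2)$, and this pair ranges over the convex hull of the compact set $\{(z,\|z\|^2):z\in\partial D\}$. Put
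$$
m=EZ,\qquad y=-\frac{t}{1-t}\,m .
$$
Comparison with a constant vector in $\Gamma_D(0)$ gives $\|m\|^2\le J(Z)\le R^2$. Hence $\|y\|\le 2tR$.

Fix $w\in\partial D$ and $0<s<1$. Let $Z_s$ have the law of $Z$ with weight $1-s$, plus a mass $s$ at $w$. By (1) with $c=m$, we have $\operatorname{Var}Z_s=(1-s)\operatorname{Var}Z+s(1-s)\|w-m\|^2$. Therefore
$$
J(Z)\le J(Z_s)=(1-s)J(Z)+s\big(\|w\|^2-t(1-s)\|w-m\|^2\big).
$$
Subtract $(1-s)J(Z)$, divide by $s$ and let $s\to0$. This gives
$$
J(Z)\le g(w):=\|w\|^2-t\|w-m\|^2\qquad\text{for all }w\in\partial D. \tag{3}
$$

Since $Eg(Z)=J(Z)$, inequality (3) shows that $Z$ almost surely minimizes $g$ on $\partial D$. Expanding the squares, $g(w)$ equals $(1-t)\|w-y\|^2$ plus a constant. So $Z\in\Gamma_D(y)$ almost surely, and $\operatorname{Var}Z\le\rho_D(y)^2$ by (1). Also $E\|Z\|^2\ge R^2$. Thus $J(Z)\ge R^2-t\rho_D(y)^2$, and inserting this in (3) gives (2). ∎

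### 2.2. The stability theorem

We first apply Lemma 1 to a pair of nearby sets. The resulting inclusion is of the same type as [4, Th. 3].

**Lemma 2.** *Let $C,D\subset\mathbb R^d$ be compact and non-empty, with $d_H(C,D)\le\delta$, $d_H(\partial C,\partial D)\le\delta$ and $\operatorname{diam}D\le\Delta$. If $0<t<1/2$, $\beta>0$ and*
$$
\alpha\ge\delta+\sqrt{\beta^2+4\delta(\Delta+\delta)/t}, \tag{4}
$$
*then $M_\alpha(C)\subset B(M_\beta(D),2t\Delta)$.*

**Proof.** Let $x\in M_\alpha(C)$, and take $R,y,m$ as in Lemma 1. By (4) we have $\alpha>2\delta$, so
$$
R\ge d(x,\partial C)-\delta\ge\alpha-\delta>\delta\ge d(x,D).
$$
The open ball of center $x$ and radius $R$ thus meets $D$ and misses $\partial D$. Being connected, it lies in $D$. In particular $y\in D$, $R\le\Delta$ and $\|y-x\|\le2t\Delta$.

Each $z\in\Gamma_C(x)$ is within $\delta$ of some $w\in\partial D$. For this point, $\|w-x\|\le d(x,\partial C)+\delta\le R+2\delta$, so $\|w-x\|^2-R^2\le4\delta(\Delta+\delta)$. Now (2) and the triangle inequality give
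$$
\alpha\le\rho_C(x)\le\max_{z\in\Gamma_C(x)}\|z-m\|\le\delta+\sqrt{\rho_D(y)^2+4\delta(\Delta+\delta)/t}.
$$
Comparing with (4), we get $\rho_D(y)\ge\beta$. Hence $y\in M_\beta(D)$. ∎

**Theorem 1.** *Let $C\subset\mathbb R^d$ be compact and non-empty, let $\lambda>0$, and suppose that*

(a) $d_H(M_{\lambda'}(C),M_\lambda(C))\to0$ *as* $\lambda'\to\lambda$.

*If $C_n$ are non-empty compact sets with $\delta_n:=\max\{d_H(C_n,C),\,d_H(\partial C_n,\partial C)\}\to0$, then*
$$
d_H(M_\lambda(C_n),M_\lambda(C))\to0 .
$$

**Proof.** Let $\Delta$ bound the diameters of $C$ and of all the $C_n$. Given $\epsilon>0$, fix $t\in(0,1/2)$ with $2t\Delta\le\epsilon$. By (a), fix $\eta\in(0,\lambda)$ with $d_H(M_{\lambda\pm\eta}(C),M_\lambda(C))<\epsilon$.

For large $n$, condition (4) holds with $\delta=\delta_n$ both for $(\alpha,\beta)=(\lambda+\eta,\lambda)$ and for $(\alpha,\beta)=(\lambda,\lambda-\eta)$. Applying Lemma 2 to the pairs $(C,C_n)$ and $(C_n,C)$, respectively, we obtain
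$$
M_\lambda(C)\subset B(M_{\lambda+\eta}(C),\epsilon)\subset B(M_\lambda(C_n),2\epsilon),
$$
$$
M_\lambda(C_n)\subset B(M_{\lambda-\eta}(C),\epsilon)\subset B(M_\lambda(C),2\epsilon).
$$
So $d_H(M_\lambda(C_n),M_\lambda(C))\le2\epsilon$ for large $n$. ∎

**Remark 1.** Theorem 1 contains [5, Th. 1]. That result has the same conclusion and three further hypotheses: $d=2$, regularity of $C$ and the $C_n$, and density in $M_\lambda(C)$ of the points with exactly two nearest boundary points.

Assumption (a) is necessary if the conclusion is to hold for every sequence $C_n$ as above. Indeed, take positive $\lambda_n\to\lambda$ and put $C_n=(\lambda/\lambda_n)C$. These sets are regular if $C$ is, and $\delta_n\to0$. Moreover $M_\lambda(C_n)=(\lambda/\lambda_n)M_{\lambda_n}(C)$, whose Hausdorff distance to $M_{\lambda_n}(C)$ tends to zero because $C$ is bounded. The conclusion of the theorem therefore forces $d_H(M_{\lambda_n}(C),M_\lambda(C))\to0$.

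**Remark 2.** The point $y$ of Lemma 1 is related to the flow of [4, 9] as follows. With $x=0$ we have, for every $u\in\mathbb R^d$,
$$
d(u,\partial D)^2-\|u\|^2/t\ \le\ E\|Z-u\|^2-\|u\|^2/t .
$$
The right side is largest at $u=y$, where equality holds. So $y$ also maximizes the left side. In other words, $y$ is a proximal point of the kind introduced by Moreau [12], obtained by one implicit step of gradient ascent for the squared distance. The minimization of $J$ is the dual problem. Its advantage is that it supplies the center $m$ and the variance bound directly, without differentiating the distance function.

### 2.3. Application to estimation

Theorem 1 applies path by path to any compact set estimator $C_n$ for which $\delta_n\to0$ almost surely. As an example, consider the estimator of Devroye and Wise [7]. The next statement is the medial axis part of [5, Cor. 2], in any dimension and without the density assumption.

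**Corollary 1.** *Let $C\subset\mathbb R^d$ be compact and non-empty, and let $\lambda>0$ satisfy (a). Let $X_1,X_2,\dots$ be random points of $C$ and $C_n=\bigcup_{i=1}^nB(X_i,\epsilon_n)$, with $\epsilon_n\to0$. Suppose that, almost surely, $C\subset C_n$ for all large $n$. Then $d_H(M_\lambda(C_n),M_\lambda(C))\to0$ almost surely.*

**Proof.** It suffices to check that $\delta_n\to0$ almost surely. This is due to Cuevas and Rodríguez-Casal [6, Th. 1], and we include an argument for completeness.

For large $n$ we have $C\subset C_n\subset B(C,\epsilon_n)$, so $d_H(C_n,C)\le\epsilon_n$. A point $p\in\partial C_n$ is then not interior to $C$, so $d(p,\partial C)=d(p,C)\le\epsilon_n$.

Conversely, given $\epsilon>0$, cover the compact set $\partial C$ by finitely many open balls of radius $\epsilon$ with centers outside $C$. For large $n$ these centers lie outside $C_n$, while $\partial C\subset C_n$. The segment from any $z\in\partial C$ to the center of a ball containing $z$ therefore meets $\partial C_n$. Hence $\partial C\subset B(\partial C_n,\epsilon)$. ∎
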